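# Quadratic Regret and the Optimal Number of Exponential Filters in Hawkes Market Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market maker facing Hawkes order flow can compress its history into finitely many exponential filters. Acero, Plank and Zhang bound the regret of the resulting greedy policy by the square root of the $L^2$ kernel error. We improve the exponent from $1/2$ to $2$ for regular log-concave fill probabilities, and to $1$ for arbitrary ones, with no stability condition. Under an inventory cap, we prove a quadratic bound on the regret per unit time whose constant does not depend on the horizon. We then determine the best long-run performance of $p$ filters. For a shifted power-law kernel of order $t^{-1-\alpha}$, and under an explicit nondegeneracy condition, the least regret per unit time is $\exp(-(2\pi+o(1))\sqrt{(1+2\alpha)p})$. A greedy policy attains this rate. No choice of decay rates, followed by any measurable quoting rule, does better.

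## 1 Introduction

Market orders arrive in clusters, and their influence on later orders fades slowly. Hawkes processes with power-law kernels describe this behavior, but they make the optimal quotes depend on the whole past. A common remedy replaces the kernel $g$ by a mixture $\hat g$ of $p$ exponentials and uses the policy that is optimal for $\hat g$, called the *greedy* policy.

Acero, Plank and Zhang [1, Theorem 1] bound the regret of this policy by a constant times $\|g-\hat g\|_{L^2}^{1/2}$, and estimate this norm for a uniform quadrature. Their result concerns a fixed horizon, requires both kernels to be subcritical, and decays at best like $p^{-1/2}$. It motivates their Hawkes-Structured Network, which feeds exponential filters with learned rates into a nonlinear map. Two questions remain: how small is the regret of the greedy policy, and can a learned map extract more from $p$ filters?

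**Our work.** We make three contributions.

- In the model of [1], we bound the regret by $C\|g-\hat g\|_{L^2}^2$ for regular log-concave fill probabilities, and by $C\|g-\hat g\|_{L^1}$ in general (Theorem 1).
- With an inventory cap, as in the experiments of [1], we obtain a quadratic bound that is uniform in the horizon (Theorem 2).
- For power-law kernels, we find the optimal long-run regret over all policies built on $p$ filters, including the constant in the exponent (Theorem 3). The lower bound moves many old orders in a way that preserves every filter exactly and yet changes the optimal quote.

## 2 Related Work

**Markovian approximation of Hawkes control problems.** Jusselin [2] approximates market making with completely monotone kernels by finite-dimensional problems. Khabou and Talbi [3] and Bielecki, Mastrolia and Yan [4] prove convergence of values for controlled Hawkes jump-diffusions. The bound in [1] also compares values, through a coupling that it credits to Martin and Tse. Values generally move at first order in the kernel, so our quadratic bounds compare decisions instead.

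**Second-order performance gaps.** Quadratic losses for certainty-equivalent control are known in linear-quadratic problems [5]. Cao, Šiška, Szpruch and Treetanthiploet [6] prove one for ergodic market making with Poisson arrivals and a misspecified scalar fill parameter. Here the misspecified object is the memory of the order flow.

**Exponential sums.** Darrow [7] proves that the best uniform error for approximating $t^{-\beta}$ on $[1,\infty)$ by $p$ exponentials is $\exp(-(1+o(1))\pi\sqrt{2\beta p})$, as conjectured by Braess and Hackbusch. Proposition 1 is an $L^2$ analogue of his upper bound. Test functions with double zeros and averaging over logarithmic scales, both used in Section 5, appear in his lower bound. Song [8] obtains the order $\log^2(1/\varepsilon)$ for the number of modes needed to predict algebraic memory linearly. These lower bounds concern linear combinations of filters. They do not limit a nonlinear rule, which could in principle decode individual arrival times. To our knowledge, Theorem 3 is the first sharp regret bound that covers such rules.

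## 3 Main Theoretical Results

### 3.1 The market-making problem

We use the model of [1] and identify the sides $c\in\{+,-\}$ with $\pm1$. Market orders form independent Hawkes processes $M^\pm$ with intensities
$$\lambda^c_t=\lambda_0^c(t)+\int_{[0,t)}g^c(t-s)\,dM^c_s .$$
The baselines $\lambda^c_0\ge0$ are bounded and measurable. A *kernel* is a function $g(t)=\int_{[0,\infty)}e^{-st}\vartheta(ds)$, with $\vartheta$ a nonzero positive measure, that is square integrable on bounded intervals. The midprice is $S_t=S_0+\sigma W_t+\epsilon^+M_t^+-\epsilon^-M_t^-$, where $\epsilon^\pm\ge0$ and $W$ is an independent Brownian motion.

A policy $\Phi\in\Pi$ chooses spreads $\delta^\pm\in[\underline\delta,\bar\delta]$ at time $\tau_0=0$ and after each arrival $\tau_1<\tau_2<\cdots$. It does so measurably from the history $h_j=(\tau_k,c_k)_{1\le k\le j}$ and the inventory. An order on side $c$ is filled with probability $f^c(\delta^c)$. A fill changes the inventory $Q$ by $-c$ and the cash $X$ by $cS_{t-}+\delta^c$.

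We allow a cap $1\le\bar Q\le\infty$: fills that would take $Q$ outside $\mathcal Q=\{q\in\mathbb Z:|q|\le\bar Q\}$ are refused. Theorem 1 of [1] has $\bar Q=\infty$. For $\kappa,\gamma>0$, set
$$J^g(\Phi)=\mathbb E\Big[X_T+Q_T(S_T-\kappa Q_T)-\gamma\int_0^TQ_t^2\,dt\Big],\qquad \operatorname{Reg}_T(\Phi)=\sup_{\Pi}J^g-J^g(\Phi).$$

**Assumption 1.** Each $f^c:[\underline\delta,\bar\delta]\to(0,1]$ is $C^2$ and log-concave, with $(f^c)'<0$.

This covers exponential and logistic fill probabilities. We write $w^c(\delta)=\delta+f^c(\delta)/(f^c)'(\delta)$.

### 3.2 Regret of greedy policies

Let $\hat g^\pm$ be any kernels, let $\hat\Phi\in\arg\max_\Pi J^{\hat g}$, and put $e^c=g^c-\hat g^c$.

**Theorem 1.** *There is a constant $C$, depending only on $T$ and the true model, with the following properties.*

1. *Under Assumption 1, $\operatorname{Reg}_T(\hat\Phi)\le C\sum_c\|e^c\|_{L^2(0,T)}^2$.*
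2. *For arbitrary measurable $f^\pm$, $\operatorname{Reg}_T(\hat\Phi)\le C\sum_c\|e^c\|_{L^1(0,T)}$.*

For the quadrature of [1], and in its notation, part 1 and [1, Proposition 1] give
$$\operatorname{Reg}_T(\hat\Phi)\le C\sum_c\Big(\varepsilon^c_l(K_1)+\varepsilon^c_u(K_2)+\frac{T^{3/2}(K_2-K_1)\vartheta^c([K_1,K_2))}{\sqrt3\,p}\Big)^{2}.$$
The bound in [1] is the same expression with exponent $1/2$. Zero kernels cause no difficulty. A side with $g^c=\hat g^c=0$ contributes no error, and if only $\hat g^c$ vanishes, the bounds are trivial.

Long memory matters most over long horizons, which we treat next.

**Assumption 2.** The cap $\bar Q$ is finite. For both sides, $f^c(\underline\delta)<1$, $\lambda_0^c\equiv\mu^c>0$ and $\|g^c\|_{L^1(0,\infty)}<1$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$, independent of $T$ and $\hat g$, such that*
$$\frac{\operatorname{Reg}_T(\hat\Phi)}T\le C\sum_c\Big(\|e^c\|^2_{L^2(0,T)}+\frac1T\int_0^T\Big|\int_0^te^c(s)\,ds\Big|^2dt\Big).$$

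### 3.3 Regret with $p$ exponential filters

Let $g^\pm(t)=g(t)=g_0(t+t_0)^{-1-\alpha}$ with $g_0,t_0,\alpha>0$, so that $\vartheta(ds)$ is a constant multiple of $s^\alpha e^{-t_0s}ds$. Put
$$a=\alpha+\tfrac12,\qquad A_p=\pi\sqrt{2ap}.$$
Let $\Pi_p\subset\Pi$ contain the policies whose quotes at $\tau_j$ are measurable functions of $\tau_j$, $c_j$, $Q_{\tau_j}$, the counts $M^\pm_{\tau_j}$ and the filters
$$\sum_{k\le j:\ c_k=c}e^{-\beta_i^c(\tau_j-\tau_k)},\qquad 1\le i\le p,\quad c\in\{+,-\}.$$
The rates $\beta^c_i\ge0$ are arbitrary and may depend on $T$. A mixture of $p$ exponentials has a greedy policy in $\Pi_p$.

#### 3.3.1 Kernel approximation

We use two classical formulas. For $s,b_i>0$, the Müntz distance formula [9] reads
$$\operatorname{dist}_{L^2(0,\infty)}\big(e^{-st},\operatorname{span}\{e^{-b_it}\}\big)=\frac1{\sqrt{2s}}\prod_i\frac{|s-b_i|}{s+b_i},\tag{1}$$
where a rate listed twice also contributes $te^{-b_it}$ to the span. Each factor equals $|\tanh(\frac12\log(s/b_i))|$, and
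$$\int_{\mathbb R}-\log|\tanh(x/2)|\,dx=\pi^2/2.\tag{2}$$

**Proposition 1.** *For large $p$, there is a positive mixture $\hat g$ of at most $p$ exponentials, with rates at least $e^{-C\sqrt p}$, such that $\int_0^\infty\hat g=\int_0^\infty g$ and $\|g-\hat g\|_{L^2(0,\infty)}\le e^{-(1-o(1))A_p}$.*

*Proof.* Let $A$ be large, $\ell=\sqrt A$ and $K=\lceil A/(a\ell)\rceil$. For $-1\le k<K$, set
$$I_k=[e^{-(k+1)\ell},e^{-k\ell}),\qquad \eta_k=\frac{\pi^2}{2(A-ak\ell+\ell)}.$$
Choose $b_1,\dots,b_{2r-1}$ whose logarithms form a grid of step $\eta_k$ covering the $\sqrt\ell$-neighborhood of $\log I_k$, with $r\le(\ell+2\sqrt\ell)/(2\eta_k)+2$. Put $b_0=0$ and $P(s)=\prod_{i=0}^{2r-1}(s+b_i)$.

Take the $r$-point Gauss rule for $\vartheta|_{I_k}/P$ and multiply its weights by $P$. The rule is exact in degree $2r-1$. Hence the resulting positive measure $\vartheta_k$ on $I_k$ gives each $1/(s+b_i)$ the same integral as $\vartheta|_{I_k}$ does. The function $e_k(t)=\int_{I_k}e^{-st}(\vartheta-\vartheta_k)(ds)$ therefore has integral zero and is orthogonal to every $e^{-b_it}$.

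For $s\in I_k$, monotonicity and (2) give
$$-\log\prod_{i\ge1}\frac{|s-b_i|}{s+b_i}\ge\frac2{\eta_k}\int_{\eta_k}^{\sqrt\ell}-\log\tanh\frac x2\,dx\ge A-ak\ell-o(A).$$
Also, $\int_{I_k}s^{-1/2}\,d(\vartheta+\vartheta_k)\le2e^{-k\ell/2}\int_{I_k}s^{-1}d\vartheta\le Ce^{-ak\ell}$. Project onto the orthogonal complement of the $e^{-b_it}$, $i\ge1$, and apply (1). This gives $\|e_k\|_{L^2}\le e^{-A+o(A)}$, uniformly in $k$.

On each of the tails $(0,e^{-K\ell})$ and $[e^\ell,\infty)$, replace $\vartheta$ by one atom, placed at $e^{-K\ell}$ and $e^\ell$ respectively, that preserves $\int s^{-1}d\vartheta$. This costs $O(e^{-A})$ in $L^2$. The total number of atoms is $(1+o(1))A^2/(2a\pi^2)$, which is at most $p$ for a suitable $A=(1-o(1))A_p$. ∎

#### 3.3.2 The optimal rate

**Theorem 3.** *Let $g$ be the power-law kernel above. Suppose that Assumptions 1 and 2 hold and that*
$$\epsilon^+<\bar\delta+w^+(\bar\delta).\tag{3}$$
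*There is $C_0$ such that, as $p\to\infty$ and uniformly in $T\ge e^{C_0\sqrt p}$,*
$$\inf_{\Phi\in\Pi_p}\frac{\operatorname{Reg}_T(\Phi)}T=\exp\Big(-(2\pi+o(1))\sqrt{(1+2\alpha)p}\Big).$$
*The greedy policy for the kernel of Proposition 1 attains this rate.*

Condition (3) ensures that the widest ask is not always optimal. For $f^+(\delta)=e^{-k\delta}$, it reads $\epsilon^++1/k<2\bar\delta$. The power-law environments of [1] satisfy (3) and both assumptions.

#### 3.3.3 Consequences for policy design

A long-run regret of $\varepsilon$ per unit time requires, and is achieved with,
$$p=(1+o(1))\frac{\log^2(1/\varepsilon)}{4\pi^2(1+2\alpha)}$$
filters per side. Neither learning the rates nor enlarging the network placed on the filters can reduce this leading term. Theorem 2 also suggests matching the total mass of the kernel, since its second term then vanishes as $T\to\infty$.

## 4 Proof of the Regret Upper Bounds

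We express regret through the marginal value of inventory, and then show that this value is stable. The constant $C$ may change from line to line. We write $M=M^++M^-$, and sums over arrival indices stop at $M_T$.

### 4.1 Dynamic programming

By the product rule, $J^g(\Phi)$ equals a constant plus
$$\mathbb E\Big[\sum_{\text{fills}}\delta+\sum_cc\,\epsilon^c\int_0^TQ_t\,dM_t^c-\gamma\int_0^TQ_t^2dt-\kappa Q_T^2\Big].$$
Let $V(h,q)$ be the optimal remaining reward in this formulation. Let $\mathcal Q_j=\mathcal Q$ if $\bar Q<\infty$, and $\mathcal Q_j=\{q:|q-Q_0|\le j\}$ otherwise.

**Lemma 1.** *For every $k$, $\mathbb E[(1+M_T)^k\mid h_j]\le C_k(1+j)^k$. Hence the remaining value of any policy is at most $C(1+j)^2$ in absolute value on $\mathcal Q_j$. The constants depend on the kernels only through a bound on $\|g^c\|_{L^1(0,T)}$ and a number $x>0$ with $\int_0^xg^c\le1/2$.*

*Proof.* Split the remaining time into intervals of length at most $x$. On each interval, the cluster representation [10] dominates the arrivals by Galton–Watson trees with Poisson$(1/2)$ offspring. The number of roots is conditionally Poisson, with mean at most $C$ times one plus the count so far. Tree sizes have all moments, so induction over the intervals proves the first claim. Rewards are at most quadratic in the count, which gives the second. ∎

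For a history $h$ ending at time $\tau$, define the *forward curves*
$$\xi^c(u)=\lambda_0^c(\tau+u)+\sum_{k:\,c_k=c}g^c(\tau+u-\tau_k).$$
The law $\nu_h$ of the next event has density $k^c(u)=\xi^c(u)\exp(-\int_0^u(\xi^++\xi^-))$ for an arrival on side $c$ at time $\tau+u\le T$. It gives the remaining mass $P^0$ to no arrival. Put
$$\mathsf K^cF(h)=\int_0^{T-\tau}k^c(u)F(h,(\tau+u,c))\,du,\qquad P^c=\mathsf K^c1,$$
and let $\mathsf m$ be the mean time until the next arrival or $T$. Terms with $P^c=0$ are omitted below.

Suppose that Assumption 1 holds. Define $H^c(\theta)=\max_\delta f^c(\delta)(\delta-\theta)$ and, when $q-c\in\mathcal Q$, the *threshold*
$$\theta^c(h,q)=\epsilon^c+\mathsf K^c[V(\cdot,q)-V(\cdot,q-c)]/P^c .$$
Backward induction for the problem stopped at the $n$-th arrival, followed by $n\to\infty$ and Lemma 1, gives the Bellman equation
$$V(h,q)=-\gamma q^2\mathsf m-\kappa q^2P^0+\sum_c\Big(\mathsf K^cV(\cdot,q)+P^c\big[c\,\epsilon^cq+H^c(\theta^c)\mathbf 1_{q-c\in\mathcal Q}\big]\Big).\tag{4}$$
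We write this as $V=\mathcal TV$. With $\operatorname{gap}^c(\theta,\delta)=H^c(\theta)-f^c(\delta)(\delta-\theta)$, telescoping (4) along a policy that quotes $\delta_j^c$ at $\tau_j$ yields
$$\operatorname{Reg}_T(\Phi)=\mathbb E\sum_j\sum_cP^c(h_j)\operatorname{gap}^c\big(\theta^c(h_j,Q_{\tau_j}),\delta^c_j\big)\mathbf 1_{Q_{\tau_j}-c\in\mathcal Q}.\tag{5}$$

Drop the superscript $c$ for a moment. The derivative of $f(\delta)(\delta-\theta)$ is $f'(\delta)(w(\delta)-\theta)$, and log-concavity gives $w'\ge1$. So the maximizer $\delta_*(\theta)$ is unique, nondecreasing and $1$-Lipschitz. It equals $\bar\delta$ exactly when $\theta\ge w(\bar\delta)$. Integrating the derivative gives
$$\operatorname{gap}(\theta,\delta)\ge C^{-1}(\delta-\delta_*(\theta))^2.\tag{6}$$
Optimality of $\delta_*(\hat\theta)$ at $\hat\theta$ gives
$$\operatorname{gap}(\theta,\delta_*(\hat\theta))\le\big(f(\delta_*(\theta))-f(\delta_*(\hat\theta))\big)(\hat\theta-\theta)\le C(\theta-\hat\theta)^2.\tag{7}$$

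### 4.2 Stability of the thresholds

Hats denote the objects of a second arrival model, evaluated on the same history. Expectations refer to the first model. Let $d_j^2=\int(\sqrt{d\nu_{h_j}}-\sqrt{d\hat\nu_{h_j}})^2$. The next lemma is a one-step version of the Hellinger process estimates of [11].

**Lemma 2.** $\displaystyle d_j^2\le10\,\mathbb E\Big[\int_{\tau_j}^{\tau_{j+1}\wedge T}\sum_c\Big(\sqrt{\lambda^c_t}-\sqrt{\hat\lambda^c_t}\Big)^2dt\ \Big|\ h_j\Big].$

*Proof.* Let $x(u)^2$ and $y(u)^2$ be the two survival functions, and let $\iota=\sum_c(\sqrt{\xi^c}-\sqrt{\hat\xi^c})^2$. Differentiation verifies
$$\int_0^u\sum_c\Big(x\sqrt{\xi^c}-y\sqrt{\hat\xi^c}\Big)^2+(x(u)-y(u))^2=\int_0^uxy\iota,\qquad xy\iota\le-2(xy)'.$$
Thus $d_j^2=\int xy\iota$. If $y\le2x$ throughout, this is at most $2\int x^2\iota$. Otherwise, let $u$ be the first time at which $y=2x$. The integral after $u$ is at most $2x(u)y(u)=4(x(u)-y(u))^2\le4\int_0^uxy\iota$. In both cases $d_j^2\le10\int x^2\iota$, which is the claim. ∎

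**Lemma 3.** *Under Assumption 1, let $\Theta_j=\sum_cP^c(h_j)\max_{q\in\mathcal Q_j}|\theta^c-\hat\theta^c|^2(h_j,q)$.*

*(a) If the models share their baselines, then*
$$\Theta_j\le C(1+j)^{-2}\,\mathbb E\Big[\sum_{k\ge j}(1+k)^7d_k^2\ \Big|\ h_j\Big],$$
*where $C$ depends on the kernels only as in Lemma 1.*

*(b) Suppose that $\bar Q<\infty$, that $f^c(\underline\delta)<1$, and that the baselines of both models are at least $\mu^c>0$. Then*
$$\Theta_j\le C\,\mathbb E\Big[\sum_{k\ge j}r^{k-j}d_k^2\ \Big|\ h_j\Big],\qquad |V(h,q)-V(h,q')|\le C.$$
*Given $\mu^\pm$, the constants $C$ and $r<1$ do not depend on the horizon, the kernels or the baselines.*

*Proof.* Let $[F]=\max F-\min F$, taken over the relevant set $\mathcal Q_j$. Conditional on the arrivals, any fill probabilities define stochastic matrices $\mathsf A_k$ that move the inventory from step $k$ to step $k+1$. These matrices do not increase $[\cdot]$.

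In case (b), the probabilities of permitted fills lie in some $[\eta,1-\eta]$. Among $4\bar Q$ consecutive arrivals, at least $2\bar Q$ share a side $c$. Filling those whenever permitted, and no others, leads to inventory $-c\bar Q$ from every starting point. So a product of $4\bar Q$ consecutive matrices contracts $[\cdot]$ by the factor $1-\eta^{4\bar Q}$. Hence
$$[\mathsf A_j\cdots\mathsf A_{k-1}F]\le Cr^{k-j}[F],\tag{8}$$
with $r<1$ in case (b) and $r=1$ in case (a).

In case (b), expected one-step rewards are bounded, since $\mathsf m\le1/\mu^+$. Summing (8) along the optimal policy of each model bounds $[V]$ and $[\hat V]$. Thus these oscillations are at most $\Gamma_j$ at steps $j$ and $j+1$, where $\Gamma_j=C(1+j)^2$ in case (a) and $\Gamma_j=C$ in case (b).

Let $R=\mathcal T\hat V-\hat{\mathcal T}\hat V$. Subtracting $\hat V(h',Q_0)$ from each $\hat V(h',\cdot)$ changes $R$ by a term independent of $q$. After this subtraction, every term of (4) is an integral against the next-event law, or a maximum over $\delta$ of such integrals. Each integrand has $L^2$ norm at most $C\Gamma_j$ under both laws. In case (b), this uses the exponential tail of the waiting time. The inequality
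$$\Big|\int F\,d(\nu-\hat\nu)\Big|\le d_j\big(\|F\|_{L^2(\nu)}+\|F\|_{L^2(\hat\nu)}\big)$$
therefore gives $[R(h_j,\cdot)]\le C\Gamma_jd_j$.

Put $Y=V-\hat V$. Difference quotients of $-H^c$ lie between $\min f^c$ and $\max f^c$. So there are numbers $\bar f^c(h,q)$ in that range, set to zero for refused fills, with
$$Y(h,q)=R(h,q)+\sum_c\mathsf K^c\big[(1-\bar f^c)Y(\cdot,q)+\bar f^cY(\cdot,q-c)\big].$$
Iterate this identity. The remainder vanishes by Lemma 1, and (8) gives
$$[Y(h_j,\cdot)]\le C\,\mathbb E\Big[\sum_{k\ge j}r^{k-j}\Gamma_kd_k\ \Big|\ h_j\Big].\tag{9}$$

Normalizing $\sqrt{k^c}$ and $\sqrt{\hat k^c}$ in $L^2$ gives unit vectors at distance at most $2d_j/\sqrt{P^c}$. Hence $\|k^c/P^c-\hat k^c/\hat P^c\|_{L^1}\le4d_j/\sqrt{P^c}$. In the definition of $\theta^c$, first replace $V$ by $\hat V$ and then replace the law. This yields
$$\Theta_j\le C\Gamma_j^2d_j^2+C\,\mathbb E\big[[Y(h_{j+1},\cdot)]^2\mathbf 1_{M_T>j}\mid h_j\big].$$
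Insert (9) and apply the Cauchy–Schwarz inequality, with weights $(1+k)^{-3}$ in case (a) and $r^{k-j}$ in case (b). ∎

### 4.3 Completion of the upper bounds

*Proof of Theorem 1.* Regret is bounded uniformly over policies, so we may assume $\|e^c\|_{L^1(0,T)}\le1/4$. Lemma 1 then applies to $\hat g$ with constants determined by $g$.

For part 1, apply (5) and (6) in the approximate model. They show that $\hat\Phi$ almost surely quotes $\delta_*^c(\hat\theta^c)$ whenever a fill is possible. The two intensities vanish on the same set, so the two laws are equivalent and this also holds in the true model. By (5), (7) and Lemmas 2 and 3(a),
$$\operatorname{Reg}_T(\hat\Phi)\le C\,\mathbb E\sum_j\Theta_j\le C\,\mathbb E\int_0^T(1+M_t)^7\sum_c\Big(\sqrt{\lambda^c_t}-\sqrt{\hat\lambda^c_t}\Big)^2dt.$$
Since $\lambda_t^c\ge g^c(T)M^c_{t-}$, the Cauchy–Schwarz inequality gives
$$\Big(\sqrt{\lambda^c_t}-\sqrt{\hat\lambda^c_t}\Big)^2\le\frac1{g^c(T)}\int_{[0,t)}e^c(t-s)^2\,dM_s^c.$$
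The regret is therefore at most $C\,\mathbb E(1+M_T)^8\sum_c\|e^c\|_{L^2(0,T)}^2$.

For part 2, fix any policy and telescope its value function in the approximate model along the true process. By Lemma 1,
$$|J^g(\Phi)-J^{\hat g}(\Phi)|\le C\,\mathbb E\sum_j(1+j)^2\|\nu_{h_j}-\hat\nu_{h_j}\|_{TV}.$$
Generate both next events by thinning the same Poisson measures. They differ with conditional probability at most $\mathbb E[\int_{\tau_j}^{\tau_{j+1}\wedge T}\sum_c|\lambda^c_t-\hat\lambda^c_t|dt\mid h_j]$. So the right side is at most $C\,\mathbb E(1+M_T)^3\sum_c\|e^c\|_{L^1(0,T)}$. Finally, $\operatorname{Reg}_T(\hat\Phi)\le2\sup_\Pi|J^g-J^{\hat g}|$. ∎

*Proof of Theorem 2.* The argument for part 1, now with Lemma 3(b) and $\lambda^c\ge\mu^c$, gives
$$\operatorname{Reg}_T(\hat\Phi)\le C\sum_c\int_0^T\mathbb E(\lambda_t^c-\hat\lambda_t^c)^2dt.$$
Fix a side. Put $d\tilde M=dM-\lambda\,dt$ and $\bar e=e+\sum_{n\ge1}e*g^{*n}$. Solving the linear equation for $\lambda$ gives
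$$\lambda_t-\hat\lambda_t=\mu\int_0^t\bar e(s)\,ds+\int_{[0,t)}\bar e(t-s)\,d\tilde M_s .$$
Since $\mathbb E\lambda_s\le\mu/(1-\|g\|_1)$, the last term has second moment at most $C\|\bar e\|^2_{L^2(0,T)}$. By Young's inequality, the $L^2(0,T)$ norms of $\bar e$ and its primitive are at most $(1-\|g\|_1)^{-1}$ times those of $e$ and its primitive. ∎

*Proof of the upper bound in Theorem 3.* Let $s_*\ge e^{-C\sqrt p}$ be the smallest rate in Proposition 1. As the masses agree, $|\int_0^te|\le\min(2,\,Ct^{-\alpha}+e^{-s_*t})$. The second term in Theorem 2 is then at most $C(T^{-1/2}+T^{-\alpha}+(s_*T)^{-1})$. This is $O(e^{-2A_p})$ when $C_0$ is large. The first term is at most $e^{-(2-o(1))A_p}$. ∎

## 5 Proof of the Regret Lower Bound

We first construct a motion of old orders that preserves all filters. We then apply it to many independent groups of orders, which shifts the forward curve by an almost constant amount. Finally, we show that the optimal quote responds to this shift. Throughout, $p$ is large and all estimates are uniform in the rates.

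### 5.1 A motion that preserves the filters

Let $\mathcal E_n$ consist of the functions $\sum_iP_i(x)e^{-b_ix}$ with real $b_i$ and real polynomials satisfying $\sum_i(1+\deg P_i)\le n$. By Rolle's theorem, a nonzero $F\in\mathcal E_n$ has at most $n-1$ real zeros, counted with multiplicity. For every step $y>0$, it also satisfies
$$\sum_ka_kF(x+ky)=0,\qquad\text{where }\sum_ka_kz^k=\prod_i(z-e^{-b_iy})^{1+\deg P_i}.\tag{10}$$
This implies a Remez-type inequality, of a kind familiar from [9].

**(R)** *If $F\in\mathcal E_n$ and $|F|\le\eta$ on $[x-\ell,x+\ell]$ outside a set of measure at most $\ell/(4n^2)$, then $|F(x)|\le n\eta$.*

Indeed, draw $y$ uniformly from $(0,\ell/n]$. With probability at least $1/2$, all points $x+ky$ with $0<|k|\le n$ avoid the exceptional set. For such a $y$, translate (10) so that its coefficient of largest modulus multiplies $F(x)$.

Fix distinct positive rates $\beta_1,\dots,\beta_p$, and set
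$$B(s)=\prod_j\frac{|s-\beta_j|}{s+\beta_j},\qquad \mathcal F=\operatorname{span}\{e^{-\beta_jx},xe^{-\beta_jx}\},\qquad n=2p+1,\qquad m=n^7.$$
In this subsection, assume $B(1)>0$. Let $J_i=(1+(i-1)n^{-4},1+in^{-4})$ for $1\le i\le m$, and let $\Omega=\prod_iJ_i$.

**Lemma 4.** *If $F\in e^{-x}+\mathcal F$ and $\mathbf x\in\Omega$, then $\max_i|F(x_i)|\ge C^{-1}n^{-3/2}B(1)^2$.*

*Proof.* Call the maximum $\eta$. The equations $F=\pm\eta$ have at most $2n$ solutions. So $\{|F|>\eta\}\cap[1,1+n^3]$ consists of at most $2n+1$ intervals. None contains an $x_i$, so each has length at most $2n^{-4}$. By (R), $|F|\le n\eta$ on $[2,n^3]$.

The polynomial in (10) is monic with $\sum_k|a_k|\le2^n$. Induction with step $y=n^2/2$ therefore gives $|F(x)|\le n\eta\,2^{nx/y}\le n\eta\,e^{2x/n}$ for all $x\ge2$. Hence $F(x+2)e^{-3x/n}$ has $L^2(0,\infty)$ norm at most $Cn^{3/2}\eta$. By (1), the same norm is at least
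$$\frac{e^{-2}}{\sqrt{2+6/n}}\prod_j\Big(\frac{1-\beta_j}{1+\beta_j+6/n}\Big)^2\ge C^{-1}B(1)^2.\qquad∎$$

Let $U$ be the uniform law on the product of the closed middle thirds of the $J_i$.

**Lemma 5.** *There is a smooth unit vector field $v$ on $\Omega$ such that $\Lambda_{\mathbf x}(s)=\sum_iv_i(\mathbf x)e^{-sx_i}$ satisfies*
$$\Lambda_{\mathbf x}\ge0,\qquad\Lambda_{\mathbf x}(\beta_j)=0\ \text{ for all } j,\qquad\int_{1/2}^{3/2}\Lambda_{\mathbf x}(s)\,ds\ge p^{-C}B(1)^2.$$
*Let $\Psi$ be its flow at time $n^{-16}$. There is a measure $\nu$ of mass at least $3/4$ with $\nu\le U$ and $\Psi_*\nu\le U$.*

*Proof.* Let $\mathbf F$ be the $m\times2p$ matrix obtained by evaluating the basis of $\mathcal F$ at the $x_i$. It has full column rank. Let $\mathbf e_s=(e^{-sx_i})_i$, and let $\mathbf P$ project orthogonally onto the complement of the columns of $\mathbf F$. Set $v=\mathbf P\mathbf e_1/|\mathbf P\mathbf e_1|$.

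Then $\Lambda_{\mathbf x}(\beta_j)=0$, and Lemma 4 gives $\Lambda_{\mathbf x}(1)=|\mathbf P\mathbf e_1|\ge C^{-1}n^{-3/2}B(1)^2$. By the Schur complement and Cauchy–Binet formulas,
$$\det(\mathbf F^\top\mathbf F)\,\langle\mathbf P\mathbf e_1,\mathbf e_s\rangle=\det\big([\mathbf F,\mathbf e_1]^\top[\mathbf F,\mathbf e_s]\big)=\sum_{|I|=n}D_I(1)D_I(s),\tag{11}$$
where $D_I(s)$ is the minor of $[\mathbf F,\mathbf e_s]$ on the rows $I$. Each $D_I$ lies in $\mathcal E_n$ and has a double zero at every $\beta_j$. Unless $D_I\equiv0$, this exhausts its $n-1$ possible zeros, so it never changes sign. Hence $\Lambda_{\mathbf x}\ge0$. Applying (R) to $\Lambda_{\mathbf x}\in\mathcal E_m$ gives $\int_{1/2}^{3/2}\Lambda_{\mathbf x}\ge\Lambda_{\mathbf x}(1)/(8m^3)$.

Next, fix all coordinates except $x_i$. The first identity in (11) holds with any vector in place of $\mathbf e_s$. Applied to $\mathbf e_1$ and to the $i$-th coordinate vector, it expresses $v_i^2$ as a ratio of polynomials of degree at most four in row $i$ of $[\mathbf F,\mathbf e_1]$. Each level set of $v_i^2$ is therefore the zero set of a function in $\mathcal E_{5(n+1)^4}$. So $v_i$ is constant or takes each value at most $5(n+1)^4$ times. As $|v_i|\le1$, its total variation in $x_i$ is $O(n^4)$.

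Integrating by parts in each of the $m$ coordinates, over intervals of length $n^{-4}/3$, gives
$$\Big|\int v\cdot\nabla\varphi\,dU\Big|\le Cn^{15}\|\varphi\|_\infty$$
for smooth $\varphi$. The flow $\Psi_t$ from the support of $U$ stays in $\Omega$ up to time $n^{-16}$, and $\partial_t(\varphi\circ\Psi_t)=v\cdot\nabla(\varphi\circ\Psi_t)$. Hence $\|\Psi_*U-U\|_{L^1}\le C/n\le1/2$. Take $\nu=(\Psi^{-1})_*(U\wedge\Psi_*U)$. ∎

### 5.2 A hidden shift of the forward curve

Let $\mathcal M$ be the configuration of $+$ arrivals in $[0,t)$, with curve $\xi(u)=\mu^++\sum_{\tau\in\mathcal M}g(t+u-\tau)$. In the cluster representation [10], the immigrants without children form a Poisson process $\mathcal P$ of rate $\mu_0=\mu^+e^{-\|g\|_1}$, independent of all other arrivals. With $r$ from Lemma 3(b), put
$$\|\zeta\|_*^2=\int_0^\infty e^{-(1-r)\mu^+u}\zeta(u)^2du.$$

**Proposition 2.** *Fix any $p$ nonnegative rates and $t\ge e^{C\sqrt p}$. One can couple $\mathcal M$ with a copy $\mathcal M'$ that has the same count and the same $p$ filters at time $t$, so that the difference $\zeta=\xi'-\xi$ of their curves satisfies, with probability $1-o(1)$,*
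$$|\zeta(0)|\ge e^{-(1+o(1))A_p},\qquad\|\zeta-\zeta(0)\|_*\le|\zeta(0)|/p,\qquad\|\zeta\|_\infty=o(1).\tag{12}$$

*Proof.* Zero or repeated rates are redundant, so we may take the rates distinct and positive.

*Step 1: the time scale.* Let $b_0=e^{-p^{1/4}}$. By (2), the average of $ax-2\log B(b_0e^{-x})$ over $x\in[0,A_p/a]$ is at most $A_p/2+a\pi^2p/A_p=A_p$. So some $b\in[b_0e^{-A_p/a},b_0]$ satisfies
$$b^aB(b)^2\ge b_0^ae^{-A_p}.\tag{13}$$
Apply Lemma 5 to the rates $\beta_j/b$, and let $\mathbf x$ represent $m$ orders of ages $x_i/b$. The flow preserves each $\sum_ie^{-\beta_jx_i/b}$.

*Step 2: one group of orders.* Moving $\mathbf x$ to $\Psi(\mathbf x)$ lowers the forward curve by
$$\chi_{\mathbf x}(u)=\int_0^{n^{-16}}\!\!\int_0^\infty\frac sb\,\Lambda_{\Psi_y(\mathbf x)}\Big(\frac sb\Big)e^{-su}\,\vartheta(ds)\,dy .$$
Lemma 5 and the bound $\Lambda(s)\le\sqrt m\,e^{-s}$ give
$$p^{-C}b^{1+\alpha}B(b)^2\le\chi_{\mathbf x}(0)\le b^{1+\alpha}.\tag{14}$$
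By (13), the left side is at least $e^{-C\sqrt p}$. The integrand is nonnegative, so using $1-e^{-su}\le su$ and splitting at $s=pb$ gives
$$0\le\chi_{\mathbf x}(0)-\chi_{\mathbf x}(u)\le u\big(pb\,\chi_{\mathbf x}(0)+Ce^{-p/2}\big)\le2pbu\,\chi_{\mathbf x}(0).\tag{15}$$

The range in (14) contains $O(\sqrt p)$ dyadic scales. Hence there is $z\ge p^{-C}b^{1+\alpha}B(b)^2$ such that the restriction $\nu_0$ of $\nu$ to $\{z\le\chi_{\mathbf x}(0)\le2z\}$ has mass at least $1/p$. Define a random pair by giving weight $\nu_0(d\mathbf x)/2$ to each of $(\mathbf x,\Psi\mathbf x)$ and $(\Psi\mathbf x,\mathbf x)$, and placing the remainder $U-(\nu_0+\Psi_*\nu_0)/2$ on the diagonal. This pair is exchangeable, has marginals $U$, and has equal filters.

*Step 3: many groups.* The middle thirds of the $J_i$, read as ages $x/b$, give $m$ disjoint intervals in $[0,t)$, each of length $1/(3bn^4)$. Let $N=\lfloor\mu_0/(6bn^4)\rfloor$, which exceeds every power of $p$. By Chebyshev's inequality, with probability $1-o(1)$ each interval holds at least $N$ points of $\mathcal P$. If this fails, set $\mathcal M'=\mathcal M$.

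Otherwise, condition on the counts and label the points of each interval at random. The points with label $k\le N$ form a vector with law $U$, independently over $k$. Apply Step 2 independently to these $N$ vectors. The result $\mathcal M'$ has the law, the count and the filters of $\mathcal M$.

Now $\zeta$ is a sum of $N$ independent, identically distributed symmetric functions bounded by $2z$. So $\|\zeta\|_\infty\le2Nz\le Cb^\alpha=o(1)$. By (13), the standard deviation $\varsigma$ of $\zeta(0)$ satisfies
$$\varsigma\ge z\sqrt{N/p}\ge p^{-C}b^aB(b)^2\ge e^{-(1+o(1))A_p}.$$
Since $z/\varsigma\to0$, the Berry–Esseen theorem gives $|\zeta(0)|\ge\varsigma/p$ with probability $1-o(1)$. By (15) and independence, $\mathbb E\|\zeta-\zeta(0)\|_*^2\le C(pb\varsigma)^2$. Hence $\|\zeta-\zeta(0)\|_*\le\varsigma/p^2$ with probability $1-o(1)$. ∎

### 5.3 Response of the optimal quote

After any history, the remaining problem is a new problem whose baselines are the forward curves. For a remaining horizon of at least $1$ and bounded curves $\xi^c\ge\mu^c$, let $\theta(\xi^+,\xi^-)$ be its initial threshold on side $+$ at inventory $\bar Q$.

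If all curves are bounded by $K$, then
$$|\theta(\xi^+,\xi^-)-\theta(\tilde\xi^+,\xi^-)|\le C_K\|\xi^+-\tilde\xi^+\|_*,\tag{16}$$
uniformly in the horizon. This follows from Lemmas 2 and 3(b). Indeed, the two intensities differ by $\xi^+-\tilde\xi^+$ along any history, $P^+\ge\mu^+e^{-2K}$, and $\mathbb E\,r^{M_u}\le e^{-(1-r)\mu^+u}$.

**Lemma 6.** *For all $K,\eta>0$ there is $Z$, independent of the horizon, with the following properties.*

1. *If $\xi^+\ge Z$ on $[0,1]$ and $\xi^-\le K$, then $\theta(\xi^+,\xi^-)\ge\bar\delta-\eta$.*
2. *If $\xi^-\ge Z$ on $[0,1]$ and $\xi^+\le K$, then $\theta(\xi^+,\xi^-)\le\epsilon^+-\bar\delta+\eta$.*

*Proof.* Consider case 1. Let $D(h,q)=V(h,q)-V(h,q-1)$, which is bounded by Lemma 3(b). For $s<1$, consider histories that end by time $s$ and have at most one $-$ arrival. Their $-$ curve lies between $\mu^-$ and $K+g(0)$. Their survival function decays at rate at least $Z$ for time $1-s$, and at rate at least $\mu^+$ afterward. So as $Z\to\infty$, uniformly, $P^+\to1$, $\mathsf m\to0$, and the waiting time tends to zero in probability conditionally on either side.

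Subtracting (4) at $q-1$ from (4) at $q$ therefore gives
$$D(h,q)=\theta^+(h,q)+H^+(\theta^+(h,q))-H^+(\theta^+(h,q-1))\mathbf 1_{q-1>-\bar Q}+o(1).$$
Define $y(-\bar Q)=0$ and, for $q>-\bar Q$,
$$y(q)=\sup_{s<1}\ \limsup_{Z\to\infty}\ \sup\,(\bar\delta-D(h,q))_+<\infty,$$
where the inner supremum runs over these histories and all admissible curves and horizons. The definition of $\theta^+$ gives $(\bar\delta-\theta^+(h,q))_+\le y(q)+o(1)$. Moreover, $f^+(\bar\delta)(\bar\delta-\theta)\le H^+(\theta)\le(\bar\delta-\theta)_+$. Hence
$$y(q)\le(1-f^+(\bar\delta))\,y(q)+y(q-1).$$
Induction gives $y\equiv0$. So $D\ge\bar\delta-o(1)$, which proves case 1.

In case 2, exchange the sides and reverse the sign of the inventory. This gives $D\le-\bar\delta+o(1)$ on histories ending by time $s$ with at most one $+$ arrival. The definition of $\theta^+$ then gives the claim. ∎

*Proof of the lower bound in Theorem 3.* Fix $\Phi\in\Pi_p$ and $t\in[T/2,T-1]$. Let $\xi$ and $\xi^-$ be the curves generated by the $+$ and $-$ arrivals before $t$. If a $-$ order arrives at $t$ and leaves inventory $\bar Q$, the optimal ask spread is
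$$\mathsf d(\xi)=\delta_*^+\big(\theta(\xi,\xi^-+g)\big).$$
Let $\Phi_t$ be the ask spread that $\Phi$ posts in this situation.

*Step 1: constants.* By (3) and $w^+(\bar\delta)<\bar\delta$, we can choose $\eta>0$ with $\epsilon^+-\bar\delta+\eta<w^+(\bar\delta)\le\bar\delta-\eta$. Put $\Delta=\bar\delta-\delta^+_*(\epsilon^+-\bar\delta+\eta)>0$ and $C_1=2\mu^+/(1-\|g\|_1)$. Take $Z_1$ from Lemma 6 with $K=C_1$, and an integer $n_0\ge\max(2\bar Q,Z_1/g(2))$.

By independence of the sides, Markov's inequality and the Poisson law of the immigrants, there is $C_2$ such that
$$E=\{\xi(0)\le C_1,\ \xi^-(0)\le C_2,\ M^-([t-1,t))\ge n_0\}$$
has probability at least $C^{-1}$, uniformly in $t$. Take $Z_2$ from Lemma 6 with $K=C_2+g(0)$. The curves are nonincreasing, so on $E$,
$$\mathsf d(\xi)\le\bar\delta-\Delta,\qquad\mathsf d(\tilde\xi)=\bar\delta\ \text{ whenever }\tilde\xi\ge Z_2\text{ on }[0,1].\tag{17}$$
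Define $G$ like $E$, with $C_1$ replaced by $C_1+4Z_2+1$. Let $L$ be the Lipschitz constant of $\mathsf d$ given by (16) under these bounds.

*Step 2: averaging between the two cases of (17).* For small $l>0$, let $\psi_l(u)=g(y+u)$, where $g(y)=l$. This is the contribution of one order of age $y$. As $l\to0$, we have $\psi_l/l\to1$ uniformly on $[0,1]$, and
$$\partial_l\psi_l(u)=\big(1+u/(y+t_0)\big)^{-2-\alpha}\to1\quad\text{in }\|\cdot\|_*.$$
Fix an integer $k$ so large that, with $\bar z=2Z_2/k$, every $l\le2\bar z$ satisfies $l<g(0)$, $\psi_l\ge l/2$ on $[0,1]$, and $L\|\partial_l\psi_l-1\|_*\le\Delta/(8Z_2)$. Then fix $l_0\in(0,\bar z/4)$ with $2kl_0L\|1\|_*\le\Delta/2$. None of these constants depends on $p$, $t$ or $T$.

Take $\mathcal M'$ from Proposition 2, independently of $M^-$. Work on the intersection of $E$ with (12), which has probability at least $C^{-1}$. For $l_1,\dots,l_k\in[l_0,2l_0]$, put
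$$\varphi(z)=\mathsf d\Big(\xi+\sum_i\psi_{l_i+z}\Big),\qquad\tilde\varphi(z)=\mathsf d\Big(\xi'+\sum_i\psi_{l_i+z}\Big).$$
By (17), $\varphi(0)\le\bar\delta-\Delta/2$ and $\varphi(\bar z)=\bar\delta$. Write $z_0=\zeta(0)=o(1)$. Since $\varphi$ is Lipschitz,
$$\frac1{\bar z}\Big|\int_0^{\bar z}\big(\varphi(z+z_0/k)-\varphi(z)\big)dz\Big|=\frac{|z_0|}{k\bar z}\big(\varphi(\bar z)-\varphi(0)+o(1)\big)\ge|z_0|\Big(\frac\Delta{4Z_2}-o(1)\Big).$$
By (12), (16) and the choice of $k$,
$$|\tilde\varphi(z)-\varphi(z+z_0/k)|\le|z_0|\Big(\frac Lp+\frac\Delta{8Z_2}\Big).$$
So the average of $|\tilde\varphi-\varphi|$ over $[0,\bar z]$ is at least $\Delta|z_0|/(16Z_2)$.

*Step 3: the error of the policy.* Draw the $l_i$ uniformly from $[l_0,2l_0]$ and $z$ uniformly from $[0,\bar z]$, independently of each other and of everything else. Add the same $k$ orders, of ages $g^{-1}(l_i+z)$, to $\mathcal M$ and to $\mathcal M'$. The two enlarged histories have the same law, counts and filters, so they give the same $\Phi_t$. On the event of Step 2, both lie in $G$. The triangle inequality therefore gives
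$$\mathbb E_{\rm enlarged}\big[\mathbf 1_G|\mathsf d-\Phi_t|\big]\ge e^{-(1+o(1))A_p}.\tag{18}$$

The added times have a bounded joint density on $I^k$, where $I=[t-g^{-1}(l_0),t)$. For $F\ge0$, the multivariate Mecke formula [12] for $\mathcal P$ gives
$$\int_{I^k}\mathbb E\,F(\mathcal M\cup\{s_1,\dots,s_k\})\,d\mathbf s\le\mu_0^{-k}\,\mathbb E\big[F(\mathcal M)\,\mathcal P(I)^k\big].$$
On $G$, we have $\mathcal P(I)\le\xi(0)/l_0\le C$. So (18) also holds under the original law. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_G(\mathsf d-\Phi_t)^2\big]\ge e^{-(2+o(1))A_p}.\tag{19}$$

*Step 4: regret.* On $G$, the number of arrivals in $[t-1,t]$ is bounded, and at least $2\bar Q$ of them are on side $-$. Conditional on the arrivals, with probability at least $C^{-1}$ every permitted $-$ order in this interval is filled and no $+$ order is. Then $Q_t=\bar Q$. Also, $P^+\ge C^{-1}$ on $G$.

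In (5), keep only the $+$ terms that follow such $-$ arrivals. By (6), the compensation formula, $\lambda^-\ge\mu^-$ and (19),
$$\operatorname{Reg}_T(\Phi)\ge C^{-1}\int_{T/2}^{T-1}\mathbb E\big[\mathbf 1_G(\mathsf d-\Phi_t)^2\big]dt\ge T\,e^{-(2+o(1))A_p}.\qquad∎$$

## 6 Conclusion

For regular log-concave fill probabilities, an error in the Hawkes kernel costs the market maker only at second order. For power-law order flow over long horizons, a greedy policy built on a mass-preserving quadrature matches, to leading order in the exponent, every policy with the same number of exponential filters.

Theorems 2 and 3 rely on the inventory cap, and we do not know whether they hold without it. Theorem 3 concerns filters of the full history. The joint trade-off between the number of filters and a finite event buffer, as implemented in [1], remains open.

## References

[1] F. Acero, P. Plank and Y. Zhang. Reinforcement learning with Hawkes-structured networks for market making. arXiv:2610.16524, 2026.

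[2] P. Jusselin. Optimal market making with persistent order flow. arXiv:2003.05958, 2020.

[3] M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

[4] T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

[5] H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[6] J. Cao, D. Šiška, L. Szpruch and T. Treetanthiploet. Logarithmic regret in the ergodic Avellaneda–Stoikov market making model. arXiv:2409.02025, 2024.

[7] D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

[8] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[9] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

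[10] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 1974.

[11] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 1986.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
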